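# Structured Credal Diameters by Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner may be unsure both of the population it will face and of the mechanism that labels it. The diameter decomposition of Venkatesh, Hüllermeier, Bischl and Rezaei (2026) bounds the resulting total variation uncertainty in terms of these two sources. Its upper bound has an additive branch and a gating branch. They are proved separately, the second by splitting densities into overlap and excess. We obtain both from one pointwise inequality, which truncates a conditional probability at level $1-t$: the two branches are two values of $t$. This argument needs no densities, overlap measures or couplings, and the lower bound is read off from explicit events. The same inequality extends a perturbation bound of Abate, Redig and Tkachev (2014) to arbitrary measurable spaces, as they asked.

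## 1. Introduction

Predictors are often deployed on populations that differ from the training population, and are judged by annotators who differ from one another. Credal learning theory (Caprio et al., 2024) represents such uncertainty by a convex set $\mathcal P$ of distributions. Its guarantees carry a penalty equal to the total variation (TV) diameter of $\mathcal P$, so it matters how much of that diameter comes from *covariate shift* and how much from *label disagreement*.

Venkatesh et al. (2026), cited below as VHBR, answer this for sets generated by finitely many environments and labelers. Their main result, Theorem 4.5, is

$$
\max\{\eta_X,\eta^*_{Y|X}\}\;\le\;\operatorname{diam}_{\rm TV}(\mathcal P)\;\le\;\eta_X+\min\{\eta^*_{Y|X},\,(1-\eta_X)\bar\eta_{Y|X}\}.
$$

Here $\eta_X$ is the largest covariate shift, and $\eta^*_{Y|X}$ and $\bar\eta_{Y|X}$ are the largest expected and pointwise label disagreements. Most of their proof goes into the gating factor $1-\eta_X$, which they treat as the mass shared by two environments.

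In this paper, we avoid constructing the shared mass. Since

$$
\eta_X+(1-\eta_X)\bar\eta_{Y|X}=\bar\eta_{Y|X}+(1-\bar\eta_{Y|X})\eta_X,
$$

the discount can be placed on the covariate shift instead. There it has an elementary cause: changing the environment moves the mean of a function with values in $[0,1-t]$ by at most $(1-t)\eta_X$.

Our contributions are: (i) a single truncation bound that gives both branches of the upper bound; (ii) a complete proof of the decomposition from the definition of TV distance, contained in Appendix A; and (iii) consequences for general measurable spaces, including an account of where a regularity assumption is needed.

## 2. Related work

The result sits between credal learning and the perturbation theory of kernels.

**Structured credal sets.** VHBR reduce to extreme points by Bauer's maximum principle and compute two exact distances with densities. The triangle inequality then gives the additive branch. For the gating branch they split the covariate densities into overlap and excess, estimate the two resulting integrals, and use monotonicity in the covariate distance. In contrast, we make one estimate and recover their exact distances afterwards. The reduction of a diameter to generators is standard (see also Gonzalez-Garcia et al., 2026), as are the events in our lower bound, one of which is the set of Scheffé (1947).

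**Perturbation of kernels.** The closest earlier work is Abate et al. (2014), which contains the essential pairwise inequalities. Their Lemma 1 proves an additive bound using sections of an event, and our proof starts in the same way. They prove the multiplicative bound, whose idea they credit to G. Lowther, by two other methods. Lemma 2 uses sequential maximal coupling on Borel spaces. Lemma 4 assumes densities and integrates $\min(ap,bq)\ge\min(a,b)\min(p,q)$.

Lemma 4 is the simplest earlier route we know, and its computation can be made to yield both branches. It requires label densities, Radon–Nikodym derivatives of the marginals, and the minimum of two measures. It also uses the identity $d_{\rm TV}(P,Q)=1-\|P\wedge Q\|$ on each of the feature, label and joint spaces. Our upper bound requires none of these. One truncation added to the elementary section argument replaces both Lemma 2 and Lemma 4.

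**Composition in differential privacy.** Capping a bound on a conditional probability before changing the first-stage law is a device from the proof of additive composition (Dwork & Lei, 2009; Dwork & Roth, 2014, Appendix B). We borrow this idea and lower the cap from $1$ to $1-t$. Bounds of the product form $1-(1-\delta)^k$ are also known in that setting (Kairouz et al., 2015).

## 3. Structured Credal Learning Framework

**Notation.** The feature and label spaces are measurable spaces $(\mathcal X,\mathcal A_{\mathcal X})$ and $(\mathcal Y,\mathcal A_{\mathcal Y})$. An event $S\in\mathcal A_{\mathcal X}\otimes\mathcal A_{\mathcal Y}$ has sections $S_x=\{y:(x,y)\in S\}$. For probability measures,

$$
d_{\rm TV}(P,Q):=\sup_A|P(A)-Q(A)|=\sup_A\big(P(A)-Q(A)\big),
$$

where the two suprema agree by taking complements. The definitions below are those of VHBR.

**Definition 3.1 (Environments, Labelers and Joint Distributions).** The *environments* are probability measures $P_X^{(i)}$ on $\mathcal X$, for $i\in[N_X]$. We write $\mathbb E_i$ for expectation under $P_X^{(i)}$. The *labelers* are probability kernels $P^{(j)}_{Y|X}$ from $\mathcal X$ to $\mathcal Y$, for $j\in[N_Y]$. Each pair has the joint law

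$$
P_{ij}(S):=\mathbb E_i\big[P^{(j)}_{Y|X}(S_X\mid X)\big]. \tag{1}
$$

This is the usual product of a measure and a kernel. The integrand is measurable, and $P_{ij}$ is determined by its values on rectangles (Ash, 1972, Section 2.6.2).

**Definition 3.2 (Structured Credal Set).** Put $\mathcal P:=\operatorname{Conv}\{P_{ij}\}$ and $\operatorname{diam}_{\rm TV}(\mathcal P):=\sup_{P,Q\in\mathcal P}d_{\rm TV}(P,Q)$.

**Assumption 3.3 (Label Densities).** The labelers have jointly measurable densities $p_j(y\mid x)$ with respect to a common measure on $\mathcal Y$.

VHBR work with such densities throughout their proof (their Appendix A.2). The assumption is automatic for finite or countable label sets. Section 5.2 shows how far it can be relaxed.

## 4. Theoretical Analysis: One Bound for Both Regimes

We first compare two joint laws and then pass to the credal set. Both statements are proved in Appendix A. Denote the pointwise disagreement of two labelers by

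$$
d_{jj'}(x):=d_{\rm TV}\big(P^{(j)}_{Y|X}(\cdot\mid x),\,P^{(j')}_{Y|X}(\cdot\mid x)\big).
$$

### 4.1 Total Variation under Truncation

**Proposition 4.1 (Truncation Bound).** *On arbitrary measurable spaces, for every measurable function $d\ge d_{jj'}$ and every $t\in[0,1]$,*

$$
d_{\rm TV}(P_{ij},P_{i'j'})\;\le\;(1-t)\,d_{\rm TV}\big(P_X^{(i)},P_X^{(i')}\big)+\mathbb E_i\big[\max\{d,t\}\big]. \tag{2}
$$

**Interpretation.** At every input we charge at least $t$ to label disagreement. A conditional probability cannot exceed $1$, so the part left uncharged lies in $[0,1-t]$. Only that part is exposed to the change of environment.

### 4.2 Diameter Bounds

**Definition 4.2 (Component Diameters).**

$$
\eta_X:=\max_{i,i'}d_{\rm TV}\big(P_X^{(i)},P_X^{(i')}\big),\qquad
\eta^*_{Y|X}:=\max_{i,j,j'}\mathbb E_i[d_{jj'}],\qquad
\bar\eta_{Y|X}:=\max_{j,j'}\sup_x d_{jj'}(x).
$$

The definition of $\eta^*_{Y|X}$ presupposes that each $d_{jj'}$ is measurable. Under Assumption 3.3 this follows from (5) below.

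**Theorem 4.3 (Diameter Decomposition; VHBR, Theorem 4.5).** *Under Assumption 3.3,*

$$
\max\{\eta_X,\eta^*_{Y|X}\}\;\le\;\operatorname{diam}_{\rm TV}(\mathcal P)\;\le\;\eta_X+\min\{\eta^*_{Y|X},\,(1-\eta_X)\bar\eta_{Y|X}\}.
$$

*The upper bound and the lower bound $\eta_X$ hold without Assumption 3.3, whenever the quantities are defined.*

**Interpretation.** The compounding regime of VHBR is (2) at $t=0$, where nothing is truncated. Their gating regime is (2) at $t=\bar\eta_{Y|X}$, where the flat charge covers all disagreement.

## 5. Consequences and Scope

Theorem 4.3 does not depend on this section. The proofs are in Appendix B.

### 5.1 Pairwise Distances

The preparatory results of VHBR (their Propositions 4.1 and 4.2 and Theorem 4.3) now follow from the decomposition.

**Corollary 5.1 (Pairwise Distances).** *Under Assumption 3.3, let $\delta=d_{\rm TV}(P_X^{(i)},P_X^{(i')})$ and $a_k=\mathbb E_k[d_{jj'}]$. Then $d_{\rm TV}(P_{ij},P_{ij'})=a_i$, $d_{\rm TV}(P_{ij},P_{i'j})=\delta$, and*

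$$
\max_{k\in\{i,i'\}}|a_k-\delta|\;\le\; d_{\rm TV}(P_{ij},P_{i'j'})\;\le\;\delta+\min_{k\in\{i,i'\}}a_k .
$$

### 5.2 General Measurable Spaces

Abate et al. (2014, Section 4) ask whether their multiplicative bound survives when the spaces are not Borel and the kernels have no densities. Proposition 4.1 uses neither property, so it does.

**Corollary 5.2 (Sequential Perturbation).** *Let $P^n$ and $Q^n$ be laws on a product $\mathcal X_0\times\dots\times\mathcal X_n$ of arbitrary measurable spaces, each built from an initial law and $n$ kernels. Let $c_0,\dots,c_n\in[0,1]$. Suppose the initial laws are within TV distance $c_0$, and the $k$-th kernels are within TV distance $c_k$ at every history. Then*

$$
d_{\rm TV}(P^n,Q^n)\le 1-\prod_{k=0}^n(1-c_k).
$$

The lower bound $\eta^*_{Y|X}$ behaves differently.

**Proposition 5.3 (Role of Regularity).**

*(i) Theorem 4.3 remains true if Assumption 3.3 is replaced by the condition that $\mathcal A_{\mathcal Y}$ is countably generated.*

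*(ii) With neither condition, one can have $\eta^*_{Y|X}=1$ and $\operatorname{diam}_{\rm TV}(\mathcal P)=0$.*

**Interpretation.** Part (i) covers all standard Borel label spaces, including deterministic real-valued labelers. Part (ii) shows that the regularity implicit in the proof of VHBR cannot simply be dropped from the statement.

## 6. Conclusion

The additive and gating bounds on the diameter of a structured credal set are two instances of one truncation inequality. Placing the discount on the covariate shift removes the overlap construction, which was the longest part of the original proof. The shorter argument also applies to more general spaces.

## 7. Limitations and Future Work

Theorem 4.3 is due to VHBR. Our contribution is the proof of its upper bound; the lower bound is a direct use of standard events. We do not claim priority for Corollary 5.2, given its closeness to privacy composition results. We have also used only two values of $t$ in (2), and it remains to be seen whether choosing $t$ from annotation data gives usefully smaller certificates.

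## A. Proofs from Section 4

### A.1 Proof for Proposition 4.1

Fix an event $S$ and put

$$
f(x)=P^{(j)}_{Y|X}(S_x\mid x),\qquad g(x)=P^{(j')}_{Y|X}(S_x\mid x),\qquad \delta=d_{\rm TV}\big(P_X^{(i)},P_X^{(i')}\big).
$$

Then

$$
f\;\le\;\min\{g,1-t\}+\max\{d,t\}. \tag{3}
$$

Indeed, where $g\le 1-t$ the right side is at least $g+d\ge f$, and elsewhere it is at least $1\ge f$. Writing a mean as the integral of its tail,

$$
\mathbb E_i\big[\min\{g,1-t\}\big]=\int_0^{1-t}P_X^{(i)}(g>s)\,ds\;\le\;\int_0^{1-t}\big(P_X^{(i')}(g>s)+\delta\big)\,ds\;\le\;\mathbb E_{i'}[g]+(1-t)\delta. \tag{4}
$$

By (1), (3) and (4),

$$
P_{ij}(S)-P_{i'j'}(S)=\mathbb E_i[f]-\mathbb E_{i'}[g]\le(1-t)\delta+\mathbb E_i\big[\max\{d,t\}\big].
$$

Take the supremum over $S$. ∎

### A.2 Proof for Theorem 4.3

**Lower bound.** For $A\in\mathcal A_{\mathcal X}$ we have $P_{ij}(A\times\mathcal Y)-P_{i'j}(A\times\mathcal Y)=P_X^{(i)}(A)-P_X^{(i')}(A)$. Hence the diameter is at least $\eta_X$.

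Next take $S=\{(x,y):p_j(y\mid x)>p_{j'}(y\mid x)\}$. The integral of $p_j(\cdot\mid x)-p_{j'}(\cdot\mid x)$ is largest over the set where this function is positive, so

$$
P^{(j)}_{Y|X}(S_x\mid x)-P^{(j')}_{Y|X}(S_x\mid x)=d_{jj'}(x). \tag{5}
$$

By (1), $P_{ij}(S)-P_{ij'}(S)=\mathbb E_i[d_{jj'}]$. Hence the diameter is at least $\eta^*_{Y|X}$.

**Upper bound.** For any $P\in\mathcal P$ and any event $S$, the number $P(S)$ lies between the smallest and largest of the $P_{ij}(S)$. So the diameter is the largest of the distances $d_{\rm TV}(P_{ij},P_{i'j'})$. By (2) with $d=d_{jj'}$, each such distance is at most

$$
\begin{aligned}
&\eta_X+\eta^*_{Y|X} &&\text{on taking } t=0,\\
&(1-\bar\eta_{Y|X})\eta_X+\bar\eta_{Y|X}=\eta_X+(1-\eta_X)\bar\eta_{Y|X} &&\text{on taking } t=\bar\eta_{Y|X}.
\end{aligned}
$$

The smaller of these is the stated bound. ∎

## B. Proofs from Section 5

### B.1 Proof for Corollary 5.1

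Apply Theorem 4.3 to one environment and two labelers, and then to two environments and one labeler. In each case the diameter is the distance between the two generators, and the upper and lower bounds coincide. This gives the two equalities.

The law $P_{ij'}$ is therefore at distance $a_i$ from $P_{ij}$ and $\delta$ from $P_{i'j'}$. Likewise, $P_{i'j}$ is at distance $\delta$ from $P_{ij}$ and $a_{i'}$ from $P_{i'j'}$. The triangle inequality and its reverse give the remaining bounds, as in VHBR. ∎

### B.2 Proof for Corollary 5.2

Let $\delta_k$ be the distance between the two laws of coordinates $0,\dots,k$. Regard the laws of coordinates $0,\dots,k-1$ as environments and the $k$-th kernels as labelers. Proposition 4.1 with $t=c_k$ and the constant function $d=c_k$ gives $\delta_k\le(1-c_k)\delta_{k-1}+c_k$. Equivalently, $1-\delta_k\ge(1-c_k)(1-\delta_{k-1})$. Iterate, starting from $1-\delta_0\ge1-c_0$. ∎

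### B.3 Proof for Proposition 5.3

**Case (i).** Only the measurability of $d_{jj'}$ and the lower bound $\eta^*_{Y|X}$ need proof. Let $B_1,B_2,\dots$ list a countable algebra generating $\mathcal A_{\mathcal Y}$, and put

$$
D_n(x)=P^{(j)}_{Y|X}(B_n\mid x)-P^{(j')}_{Y|X}(B_n\mid x).
$$

For every finite measure $m$ and every $B\in\mathcal A_{\mathcal Y}$, we have $\inf_n m(B\triangle B_n)=0$ (Halmos, 1950, §13, Theorem D). Taking $m$ to be the sum of the two conditional laws at $x$ gives $d_{jj'}(x)=\sup_nD_n(x)$. In particular, $d_{jj'}$ is measurable.

Given $\varepsilon>0$, let $A_n$ be the set of $x$ for which $n$ is the first index with $D_n(x)>d_{jj'}(x)-\varepsilon$. These sets form a measurable partition of $\mathcal X$. For $S=\bigcup_n(A_n\times B_n)$, formula (1) gives $P_{ij}(S)-P_{ij'}(S)\ge\mathbb E_i[d_{jj'}]-\varepsilon$. Let $\varepsilon\downarrow0$.

**Case (ii).** We adapt a standard example from conditional probability (Billingsley, 1995, Section 33). Let $\mathcal X=[0,1]$ with its Borel sets, and let Lebesgue measure be the only environment. Let $\mathcal Y=[0,1]$ with the $\sigma$-algebra of countable and cocountable sets. Define two kernels by

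$$
P^{(1)}_{Y|X}(B\mid x)=\mathbf 1\{x\in B\},\qquad P^{(2)}_{Y|X}(B\mid x)=\mathbf 1\{B\text{ is cocountable}\}.
$$

The choice $B=\{x\}$ shows that $d_{12}(x)=1$ for all $x$, so $\eta^*_{Y|X}=1$. For each fixed $B$, however, the two kernels agree outside a countable set of inputs. Thus $P_{11}$ and $P_{12}$ agree on rectangles and are equal, and the diameter is $0$. ∎
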